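# Robust Hamiltonian Learning with Near-Optimal Dependence on Precision and Gate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian learning is usually analysed with perfect control gates or with no control at all. Yu, Sun, Han and Yuan considered a device whose Pauli gates carry unknown noise and whose state preparation and measurement (SPAM) are also imperfect. They learned sparse $n$-qubit Hamiltonians to precision $\epsilon$ with a number of measurements of order $n/\epsilon^4$. We determine how the cost in this setting depends on $\epsilon$ and on the gate noise $\gamma$. Every bounded Hamiltonian can be learned from $\tilde O(1/\epsilon^2)$ measurements under uncalibrated SPAM errors of constant size. If it has $s$ Pauli terms, of unknown location and arbitrary weight, then $\mathrm{poly}(s)\,\tilde O(1+\gamma^2/\epsilon^2)$ measurements and evolution time $\mathrm{poly}(s)\,\tilde O(1/\epsilon+\gamma/\epsilon^2)$ suffice. Lower bounds match this dependence on $\epsilon$ and $\gamma$ up to logarithms. The protocol uses no ancillas or entangling gates, and its post-processing is polynomial. The main tool is a Pauli pulse sequence that refocuses any known sparse Hamiltonian for time $T$ with $\mathrm{poly}(s)\,T\,\mathrm{polylog}\,T$ pulses.

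## 1 Introduction

To calibrate a quantum device one must learn its Hamiltonian, and the only available tools are the imperfect operations of that device. Control pulses make long, informative experiments possible, but each pulse adds noise. A useful protocol should gain what it can from the pulses and still converge to the right answer.

Yu, Sun, Han and Yuan [1] gave a protocol of this kind, using product states, product measurements and layers of Pauli gates. Each layer suffers an unknown Pauli channel of strength $\gamma\le1/3$. Expressed in terms of the final coefficient error $\epsilon$, their main theorem uses $\tilde O(n/(t_0\epsilon)^4)$ measurements, where $t_0$ is a short time step. It assumes a uniformly random sparse support, a lower bound on the nonzero coefficients, and SPAM errors that shrink as $s^{-1/2}$.

One line of later work assumes ideal control. Following Huang et al. [2], Hu et al. [3] reached the Heisenberg limit for arbitrary sparse Hamiltonians. Sinha and Tong [4] and Abbas et al. [5] reduced the evolution time to $\tilde O(s/\epsilon)$. The longest experiments in [5] contain on the order of $\epsilon^{-3/2}$ gate layers, so their guarantee carries over to noisy gates only when $\gamma\lesssim\epsilon^{3/2}$. Shin and Tong [6] need fewer layers when learning local Hamiltonians, using trusted gates beyond the Pauli group. Romanov et al. [7] discuss imperfect control for a protocol based on quantum error correction.

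A second line avoids control. Zhou and Gong [8] learn any bounded Hamiltonian from $\tilde O(\epsilon^{-2})$ measurements. Their SPAM-robust version requires a local Hamiltonian and calibrated depolarizing errors. Separately, Xu, Liu and Chen [9] characterize what can be learned under unknown SPAM errors when single-qubit Clifford gates are noiseless. To our knowledge, no earlier result in the model of [1] improves on $\epsilon^{-2}$ measurements once $\epsilon\ll\gamma$.

**Contributions.** We remove the three assumptions of [1] listed above and obtain the following bounds.

| Result | Hamiltonians | Operations | Measurements |
|---|---|---|---|
| [1] | random sparse support, coefficient gap | noisy gates, small SPAM errors | $\tilde O(n/(t_0\epsilon)^4)$ |
| [5] | sparse | ideal gates | $\tilde O(s)$ |
| [8] | bounded | no gates, ideal SPAM | $\tilde O(\epsilon^{-2})$ |
| Theorem 1(a) | bounded | noisy gates, unknown SPAM | $\tilde O(\epsilon^{-2})$ |
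| Theorem 1(b) | sparse | noisy gates, unknown SPAM | $s^{O(1)}\tilde O(1+\gamma^2/\epsilon^2)$ |
| Theorem 2 | two terms | noisy gates | $\Omega(\gamma^2/\epsilon^2)$ |

Theorem 1(b) is the main result. Up to the factor $s^{O(1)}$, it improves the control-free measurement cost by $\gamma^2$ at every precision $\epsilon\le\gamma$, with no error floor. Its main new ingredient is the refocusing sequence of Proposition 1. We credit the other ingredients where they are used.

**Organization.** Section 2 fixes the model. Section 3 describes the two stages of the protocol, Section 4 states the main theorem, and Section 5 concludes. Full proofs are in the appendices.

## 2 Background

### 2.1 Problem Setting

Let $\mathsf P^n=\{I,X,Y,Z\}^{\otimes n}$, regarded as a group modulo phases. For an operator $A$, write $A_P=2^{-n}\mathrm{Tr}(PA)$. We use $\|A\|$ for the operator norm and $\|A\|_{\ell_p}$ for the $\ell_p$ norm of $(A_P)_P$, so that
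$$\|A\|_{\ell_\infty}\le\|A\|_{\ell_2}\le\|A\|\le\|A\|_{\ell_1}.$$
We call $A$ *$s$-sparse* if at most $s$ coefficients are nonzero, and we take $s\ge2$. For a subgroup $G\le\mathsf P^n$, the average $A_G=|G|^{-1}\sum_{Q\in G}QAQ$ retains exactly the terms that commute with all of $G$.

The unknown Hamiltonian $H$ is traceless, and time is measured in units in which $\|H\|\le1$. The goal is to output $\hat H$ with $\|\hat H-H\|_{\ell_\infty}\le\epsilon$.

An experiment prepares a state in a product Pauli basis, applies free evolutions $e^{-iHt}$ with $t\ge0$ and Pauli layers, and measures in a product Pauli basis. We count the number $N$ of experiments (measurements), the total evolution time $T_{\rm tot}$, and the total number $L$ of layers.

The notation $\tilde O$ hides polylogarithmic factors in $s$, $1/\epsilon$ and $1/\delta$, and nothing that depends on $n$. Classical costs count operations on real numbers, including elementary functions and real root finding.

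### 2.2 Noise Models

For a basis $b\in\{X,Y,Z\}^n$ and $u\in\mathbb F_2^n$, let $b^u=\bigotimes_j b_j^{u_j}$.

**Assumption 1.** In basis $b$, the device prepares a fixed unknown state $\rho_b$ and measures a fixed unknown POVM $\{\Pi_{b,y}\}_{y\in\mathbb F_2^n}$. For every $u$,
$$\mathrm{Tr}(b^u\rho_b)\ge\tfrac12,\qquad 2^{-n}\sum_y(-1)^{u\cdot y}\,\mathrm{Tr}(b^u\Pi_{b,y})\ge\tfrac12 .$$

Both quantities equal 1 for an ideal device. The errors may be coherent, correlated across qubits and dependent on $b$. For the gates we keep the model of [1].

**Assumption 2.** A layer $Q\in\mathsf P^n$, including $Q=I$, acts as $\rho\mapsto\Lambda(Q\rho Q)$. Here $\Lambda$ is a fixed unknown Pauli channel whose Pauli fidelities $\Lambda(P)_P$ are all at least $1-\gamma$. The bound $\gamma\in[0,1/3]$ is known.

The no-error probability of $\Lambda$ is the average of its fidelities, so it is at least $1-\gamma$. Both assumptions concern the whole register. They do not cover a constant error rate per qubit as $n\to\infty$.

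## 3 Protocol Overview

A *sequence* $W$ is a list of $|W|$ pairs $(Q_i,t_i)$ with $Q_i\in\mathsf P^n$ and $t_i\ge0$. Its duration is $\sum_it_i$, and its value at a Hamiltonian $A$ is
$$W[A]=\prod_iQ_ie^{-it_iA}Q_i .$$
In all products, earlier factors stand to the right. Running $W$ takes two layers for each pair with $Q_i\ne I$.

As in [3, 10], the protocol keeps an estimate $F$ of $H$ and halves its error in each round. A round has two stages.

- Stage 1 designs a long sequence $W$ with $W[F]\approx\pm I$ that amplifies selected coefficients of $H-F$.
- Stage 2 measures the logarithm of $W[H]$, removing the bias from gate noise and SPAM errors.

### 3.1 Stage 1. Echo construction

An experiment can contain only about $1/\gamma$ layers, so we want as much evolution time per layer as possible. If a fixed decoupling cycle is repeated, its errors accumulate, and the pulse rate must grow as a power of the total time. Instead, we repeat a cheap cycle and occasionally cancel its accumulated error. Each cancellation is expensive, because it must simulate negative times. It is also rare, because a slightly rescaled copy of a high-order error equals many copies of that error.

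**Proposition 1.** *Let $0<\eta\le1/10$ and $T\ge1$. Let $F$ be a known traceless $s$-sparse Hamiltonian with $\|F\|_{\ell_1}\le1$. Let $G\le\mathsf P^n$ have size at most $4s$, and suppose that $F_G$ has at most one term. In time $\mathrm{poly}(n,s,T,1/\eta)$ one can construct a sequence $W$ with the following properties.*

1. *The duration is at most $2T$, and $\|W[F]-e^{-iTF_G}\|\le\eta$. Moreover $|W|\le\Phi T$, where $\Phi=(s\eta^{-1}\log_22T)^{C_1}$ for an absolute constant $C_1$.*

*Suppose also that $\|e^{-iTF_G}-\sigma I\|\le\eta$ for a sign $\sigma$, and write $K[A]=i\log(\sigma W[A])$.*

2. *If $\Delta$ is Hermitian and $T\|\Delta\|\le\eta$, then $\|K[F+\Delta]\|\le8\eta$. For every $P\in\mathsf P^n$ that commutes with $G$ and with $F_G$,*
$$\big|K[F+\Delta]_P-K[F]_P-T\Delta_P\big|\le27\,\eta T\|\Delta\| .$$
3. *$K[F]$ can be computed to $\ell_\infty$ error $\xi$ in time $\mathrm{poly}(n,s,T,1/\eta,1/\xi)$.*

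The proof is in Appendix B. It obtains negative times from concatenated decoupling [11] and feeds them into Suzuki's formulas [12], as Kim and Marvian [13] do. Cancelling many orders at once by combining rescaled copies is also the idea behind the product formulas of Murota, Dai and Koczor [14]. The new step is to make the cost of simulating negative times negligible, at a pulse rate polynomial in $s$ and independent of $n$.

### 3.2 Stage 2. Generator estimation

**Proposition 2.** *Let Assumptions 1 and 2 hold. Let $\xi\in(0,1]$, and let $m\ge\log_2(1/\xi)+C_0$ be an integer, where $C_0$ is a sufficiently large absolute integer. Suppose that $W$ takes $\ell$ layers with $\gamma\ell m^4\le1$, and that $W[H]=\pm e^{-iK}$ with $K$ Hermitian and $\|K\|\le m^{-2}$.*

*Then $\xi^{-2}\,\mathrm{poly}(m,\log\frac1\delta)$ non-adaptive experiments estimate every $K_P$ with $P\ne I$ to within $\xi$, with probability at least $1-\delta$. Each experiment has at most $m^2$ copies of $W$ and at most $m^4\ell+2$ layers. The nonzero estimates are listed in time $\mathrm{poly}(n,m,1/\xi,\log\frac1\delta)$.*

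The proof is in Appendix C. We find candidate terms from bit-flip patterns and estimate them together in crossed bases. Both steps follow Zhou and Gong [8]. Gate noise is removed by zero-noise extrapolation [15, 16]. The unknown SPAM factors cancel in the geometric mean of two experiments with exchanged bases. The symmetry behind this cancellation is also used in [9] to prove identifiability.

## 4 Main Theorem

Given $F$, say that $G$ *exposes* $P\ne I$ if $P$ commutes with $G$ and $F_G$ is a multiple of $P$, possibly zero. In the algorithm we rescale time so that $\|H\|\le1/s$. The target error then becomes $\epsilon/s$.

**Algorithm 1 (Hamiltonian estimator).** Set $m=\lceil\log_2(16s/\epsilon)\rceil+C_0$ and $\eta=1/(256sm^2)$. Let $\Phi$ be the rate in Proposition 1 for $T=1/\epsilon$. Start with $F=0$ and $\kappa=1/s$. While $\kappa>\epsilon/s$, repeat the following steps, and then return $F$.

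1. Put $T_*=\min\{\eta/(s\kappa),\ 1/(2\gamma\Phi m^4)\}$. If $\eta T_*<4$, obtain $\tilde H$ with error $\kappa/4$ from Theorem 1(a) and go to step 5.
2. Draw $O(s\log(sm/\delta))$ groups, each generated by $\lceil\log_22s\rceil$ uniformly random Paulis. Keep those for which $F_G$ has at most one term.
3. For each kept group, choose $T\in[\eta T_*/4,T_*]$ with $e^{-iTF_G}$ within $\eta$ of $\pm I$, and construct $W$. Compute $K[F]$ and estimate $K[H]$, both to error $T\kappa/16$.
4. If some group exposes $P$, use the first such group to set $\tilde H_P=F_P+(\hat K[H]_P-\hat K[F]_P)/T$. Otherwise set $\tilde H_P=0$.
5. Form the new $F$ from $\tilde H$ by deleting coefficients of modulus at most $\kappa/4$ and clipping the rest to $[-1/s,1/s]$. Abort if more than $s$ remain. Halve $\kappa$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $H$ be traceless with $\|H\|\le1$, and let $\epsilon,\delta\in(0,1/4]$. With probability at least $1-\delta$, one can output $\hat H$ with $\|\hat H-H\|_{\ell_\infty}\le\epsilon$ at either of the following costs.*

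*(a) For every such $H$, a non-adaptive protocol has $N,\,T_{\rm tot},\,L=\tilde O(\epsilon^{-2})$, with no dependence on $s$. Its classical cost is $\mathrm{poly}(n,1/\epsilon,\log\frac1\delta)$.*

*(b) If $H$ is $s$-sparse, Algorithm 1 has*
$$N=s^{C}\,\tilde O\Big(1+\frac{\gamma^2}{\epsilon^2}\Big),\qquad T_{\rm tot},\ L=s^{C}\,\tilde O\Big(\frac1\epsilon+\frac{\gamma}{\epsilon^2}\Big),$$
*where $C$ is an absolute constant. Its classical cost is $\mathrm{poly}(n,s,1/\epsilon,\log\frac1\delta)$.*

The proof, in Appendix D, combines the two propositions. A round with echo time $T$ needs about $(T\kappa)^{-2}$ experiments per group, and $T$ is about $\min\{1/\kappa,1/\gamma\}$.

**Theorem 2.** *Let $\epsilon\le1/4$. Suppose that a possibly adaptive protocol learns every 2-sparse $H$ with $\|H\|\le1$ to error $\epsilon$, with probability at least $2/3$, under Assumptions 1 and 2. Then its worst-case costs satisfy*
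$$N\ge\frac{\gamma^2}{144\epsilon^2},\qquad\min\{T_{\rm tot},\,N+L\}\ge\max\Big\{\frac1{12\epsilon},\frac{\gamma}{144\epsilon^2}\Big\}.$$
*This holds even with perfect SPAM, known $\Lambda$ and arbitrarily long free evolutions.*

The proof is in Appendix E.

**Remark.** For constant $\gamma>0$, part (a) is optimal up to logarithms at every sparsity. For fixed $s$, part (b) is optimal up to logarithms at every $\gamma$. In particular, for fixed $s$, evolution time $\tilde O(1/\epsilon)$ is achievable exactly when $\gamma=\tilde O(\epsilon)$.

## 5 Conclusion

We have determined, up to logarithms, how precision and gate noise govern the cost of sparse Hamiltonian learning with Pauli control. The dependence on sparsity remains open. Our exponent $C$ is large, and for noiseless gates the protocol of [5] scales better in $s$. Part (b) also bounds only the average pulse rate, so individual intervals may be very short. It would be valuable to reduce $C$, to impose a minimum pulse spacing, and to allow gate-dependent noise.

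## References

[1] W. Yu, J. Sun, Z. Han, X. Yuan. Robust and efficient Hamiltonian learning. Quantum 7, 1045 (2023). arXiv:2201.00190.

[2] H.-Y. Huang, Y. Tong, D. Fang, Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. Phys. Rev. Lett. 130, 200403 (2023).

[3] H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia, S. F. Yelin. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. arXiv:2502.11900.

[4] S. D. Sinha, Y. Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. arXiv:2509.07937.

[5] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, P. Sinha. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. arXiv:2509.09813.

[6] M. Shin, Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.

[7] N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, S. F. Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188.

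[8] T. Zhou, W. Gong. Optimal ansatz-free Hamiltonian learning in situ. arXiv:2606.19486.

[9] Z. Xu, G. Liu, S. Chen. SPAM-robust learnability of quantum dynamics. arXiv:2611.05561.

[10] A. Bakshi, A. Liu, A. Moitra, E. Tang. Structure learning of Hamiltonians from real-time evolution. FOCS 2024.

[11] K. Khodjasteh, D. A. Lidar. Fault-tolerant quantum dynamical decoupling. Phys. Rev. Lett. 95, 180501 (2005).

[12] M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. J. Math. Phys. 32, 400 (1991).

[13] L. Kim, M. Marvian. Robust high-order quantum simulation using finite-width pulses. arXiv:2603.15502.

[14] K. Murota, J. W. Dai, B. Koczor. Product formulae with exponentially improved overhead. arXiv:2611.37887.

[15] K. Temme, S. Bravyi, J. M. Gambetta. Error mitigation for short-depth quantum circuits. Phys. Rev. Lett. 119, 180509 (2017).

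[16] Y. Li, S. C. Benjamin. Efficient variational quantum simulator incorporating active error minimization. Phys. Rev. X 7, 021050 (2017).

[17] S. T. Flammia, J. J. Wallman. Efficient estimation of Pauli channels. ACM Trans. Quantum Comput. 1(1) (2020).

[18] W. Gong, M. Ma, S. Chen, J. Cotler, H.-Y. Huang. Out-of-control Hamiltonian learning. arXiv:2610.06709.

## Appendix A. Preliminaries

We use three standard facts.

- **Products.** In a submultiplicative norm, $\|\prod_iA_i-I\|\le\exp(\sum_i\|A_i-I\|)-1$.
- **Schwarz's lemma.** If a matrix-valued entire function satisfies $f(z)=O(z^q)$ at $0$ and $\|f\|\le1$ on $|z|\le M$, then $\|f(z)\|\le(|z|/M)^q$ on that disc.
- **Suzuki's formula [12].** For $A=\sum_{j=1}^rA_j$ and $k\ge1$, an explicit product of at most $2r5^{k-1}$ factors $e^{-i\theta yA_j}$, with real $|\theta|\le1$, equals $e^{-iyA}+O(y^{2k+1})$. The case $k=1$ is the palindromic product.

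We also need Richardson extrapolation at square nodes.

**Lemma 1.** *There are weights $w_1,\dots,w_m$ with $|w_j|\le2$ and the following property. If $f$ is entire and $|f|\le B$ on $|z|\le3m^2$, then*
$$\Big|f(0)-\sum_jw_jf(j^2)\Big|\le B2^{-m}.$$
*If also $f(0)=0$, then $|f'(0)-\sum_jw_jj^{-2}f(j^2)|\le B2^{-m}$. Moreover, $\sum_j|w_j|j^{-2}\le4$.*

*Proof.* Take
$$w_j=\prod_{k\ne j}\frac{k^2}{k^2-j^2}=\frac{2(-1)^{j-1}m!^2}{(m-j)!\,(m+j)!}.$$
By the residue theorem, the first difference equals
$$\frac1{2\pi i}\oint_{|z|=3m^2}\frac{f(z)}z\prod_{k=1}^m\frac{k^2}{k^2-z}\,dz.$$
Each factor of the product has modulus at most $1/2$. For the derivative, apply this bound to $f(z)/z$. The last claim follows from $\sum_jj^{-2}<2$. ∎

## Appendix B. Echo Construction

Write $F_G=f_0P_0$, where $P_0\ne I$ and possibly $f_0=0$. Partition $\mathsf P^n$ into the cosets $\{P,PP_0\}$, and define
$$\|A\|_*=\sum_{\text{cosets }\mathcal O}\Big\|\sum_{P\in\mathcal O}A_PP\Big\| .$$
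This norm is submultiplicative, because the cosets form a group. It satisfies $\|A\|\le\|A\|_*\le\|A\|_{\ell_1}\le2\|A\|_*$. Every *rotation* $e^{-itF_G}$ with $t$ real has norm 1. Every element of
$$\mathcal X=\{\pm QFQ:Q\in\mathsf P^n\}\cup\{\pm F_G\}$$
has norm at most 1. Norms and distances in B.1 and B.2 refer to $\|\cdot\|_*$.

### B.1 Two building blocks

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. For $X\in\mathcal X$ and an integer $p\ge1$, there is a sequence of fewer than $\Gamma=s^{c_0p}$ pairs $(Q_i,\theta_iy)$, with $\theta_i\in[0,1]$, whose value at $F$ is*
$$g_X(y)=e^{-iyX}+O(y^{p+1}).$$
*It can be found in time $\mathrm{poly}(n,\Gamma)$. The function $\mathsf d_X(y)=e^{iyX}g_X(y)$ satisfies*
$$\|\mathsf d_X(y)-I\|_*\le(2\Gamma|y|)^{p+1}\quad\text{for complex }|y|\le1/(2\Gamma).\tag{1}$$

*Proof.* For $X=QFQ$, one pair suffices.

For $X=-F$, start from $V_0(y)=e^{-iyF}$. Suppose that $V_j=I+O(y^d)$ with $d=2^j$. Modulo $y^{2d}$, the series $V_j-I$ equals $\log V_j$, which is traceless because $\det V_j=1$. Its coefficients of degree below $2d$ involve only products of fewer than $2d$ terms of $F$. They are therefore supported on at most $s^{2d}$ nonidentity Paulis.

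A uniformly random Pauli anticommutes with half of these on average. The method of conditional expectations finds one that anticommutes with at least half. Repeating this on the remaining ones gives a group $G_j$ of size at most $2s^{2d}$ whose average annihilates all of them. Hence
$$V_{j+1}=\prod_{Q\in G_j}QV_jQ=I+O(y^{2d}).$$
We place $Q=I$ first, so that the first factor remains $e^{-iyF}$. Stop when $2^j\ge p+1$. The length is then at most $2p\,s^{4p}$. Deleting the first factor leaves $e^{iyF}+O(y^{p+1})$. Conjugation gives the case $X=-QFQ$.

For $X=\pm F_G$, use Suzuki's formula with $k=\lceil p/2\rceil$ for the sum defining $F_G$. Replace each negative-time factor by the sequence just built. The total length is $s^{O(p)}$.

Finally, $\|\mathsf d_X-I\|_*\le e^{1/2}-1<1$ on $|y|\le1/(2\Gamma)$, so Schwarz's lemma gives (1). ∎

**Lemma 3.** *For an integer $q\ge1$ and a real $\nu\ge1$, there are reals $\lambda_1,\dots,\lambda_{2q},\mu_1,\dots,\mu_{2q}$ of modulus at most $A=16\nu^{1/q}$ such that*
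$$\sum_i\lambda_i^d-\sum_i\mu_i^d=\nu\qquad\text{for all }q\le d<2q.$$

*Proof.* Let $\mathcal T$ be the monic Chebyshev polynomial of degree $2q$. Its roots lie in $(-1,1)$, so its coefficients have absolute sum at most $4^q$. Put
$$\phi(x)=\nu\sum_{d=q}^{2q-1}\frac{(Ax)^{-d}}d .$$
The coefficients of $\phi$ have absolute sum at most $16^{-q}$. Let $\mathcal S$ be the polynomial part of $\mathcal T\cdot(1-\phi)$. It is monic, and $|\mathcal S-\mathcal T|\le4^{-q}$ on $[-1,1]$. Since $\mathcal T$ alternates between $\pm2\cdot4^{-q}$ at $2q+1$ points of this interval, $\mathcal S$ has $2q$ real roots in $(-1,1)$.

Call these roots $\lambda_i/A$, and call those of $\mathcal T$ $\mu_i/A$. At infinity,
$$-\sum_{d\ge1}\frac{\sum_i\lambda_i^d-\sum_i\mu_i^d}{d\,(Ax)^d}=\log\frac{\mathcal S(x)}{\mathcal T(x)}=-\phi(x)+O(x^{-2q}).$$
Comparing coefficients proves the claim. ∎

### B.2 The recursion

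A *letter* is a function $e^{-it(z)X}$, where $X\in\mathcal X$ and $t(z)$ is a monomial with a real coefficient, possibly constant. A *word* is a list of letters, identified with its product. A *prefix* is the product of an initial part of the list.

If $\mathsf E(z)$ is a word, then so are $\mathsf E(z)^{-1}$ and $\mathsf E(\lambda z)$ for real $\lambda$. Words may contain negative times, so they cannot be run directly. We use them to describe the error of a physical sequence, which is recovered at $z=1$.

**Parameters.** Let $c$ be an absolute positive integer, fixed in Step 4 below, and let $a=(48c)^2$. Let $\bar k$ be the least integer with $2^{\bar k/2}\ge\log_2(16T)$. Put
$$M=\big\lceil\max\{8s+1,\ 1/\eta,\ 3200^{8(\bar k+1)}\}\big\rceil=(s\eta^{-1}\log_22T)^{O(1)}.$$
Define
$$q_k=3a\,2^k,\qquad p_k=\lceil\sqrt{q_k}\,\rceil,\qquad r_k=M^{a+cp_k},\qquad J_k=\prod_{j<k}r_j,$$
$$M_0=M,\qquad M_{k+1}=\frac{M_k}{3200\,r_k^{1/q_k}} .$$
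These choices give
$$\sum_{k\ge0}\frac{a+cp_k}{q_k}\le\frac23+\frac{4c}{\sqrt a}=\frac34 .$$
Consequently,
$$M^{1/8}\le M_k\le M\quad\text{and}\quad J_k\le M^{q_k}\qquad\text{for }k\le\bar k+1.\tag{2}$$

Let $J=\lceil4TM^a\rceil$ and $\tau=T/J$, so that $M^{-a}/8\le\tau\le M^{-a}/4$. Put $T_k=J_k\tau$. The *base cycle* $W_0$ lists the pairs $(Q,\tau/(2|G|))$ for $Q\in G$, first in some order and then in the reverse order.

**Lemma 4.** *For $0\le k\le\bar k$ there are a sequence $W_k$ and a word $\mathsf E_k$ with the following properties.*

*(i) $W_k[F]=e^{-iT_kF_G}\mathsf E_k(1)$. The value at $F$ of every initial part of $W_k$ is a prefix of $\mathsf E_k(1)$.*

*(ii) On $|z|\le M_k$ we have $\|\mathsf E_k(z)-I\|_*\le(|z|/M_k)^{q_k}$. On the same disc, every letter has $|t(z)|\le1$, and every prefix and its inverse have norm at most $B_k=2\cdot20^k$.*

*(iii) $\mathsf E_k$ has at most $\ell_k=4^kMJ_k$ letters.*

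*(iv) For $k<\bar k$, the sequence $W_{k+1}$ consists of $r_k$ copies of $W_k$ and two further sequences, called level-$k$ corrections. Together the two corrections have at most $2^{-k-1}\eta T_{k+1}$ pairs, each of duration at most 1. The value at $F$ of each correction is within $M_{k+1}^{-q_k}$ of $I$.*

*Proof.* For $k=0$, replace $\tau$ by $\tau z^a$ in $W_0[F]$ and append the letter $e^{i\tau z^aF_G}$. The cycle is palindromic, so the resulting word is $I+O(z^{3a})$. It has $2|G|+1\le M$ letters, and $\sum|t(z)|\le1/2$ on $|z|\le M$. Schwarz's lemma now gives (i)–(iii).

For the inductive step, drop the index $k$ from $q,p,r,\mathsf E$. Put $D(z)=\mathsf E(z)-I$ and $R(u)=e^{-iuT_kF_G}$. For $|u|\le1$, we spell $R(u)$ with $\lceil T_k\rceil\le\ell_k$ constant letters having $|t|\le1$.

**Step 1: doubling the order.** Apply Lemma 3 with $\nu=r/2$. Since $D(z)=O(z^q)$,
$$\mathsf A(z):=\prod_{i=1}^{2q}\mathsf E(\mu_iz)\,\mathsf E(\lambda_iz)^{-1}=I-\frac r2D(z)+O(z^{2q}).\tag{3}$$

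For any operator $A$, we can write $R(-u)AR(u)=A_0+e^{i\omega u}A_++e^{-i\omega u}A_-$ with $\omega=2f_0T_k$. Let $u_0=(r-1)/2$. By the intermediate value theorem, some $v\in[0,u_0]$ satisfies
$$\cos\omega v=\frac1r\sum_{j=0}^{r-1}\cos\omega(j-u_0).$$
With $u_\pm=u_0\pm v$, it follows that for every $A$,
$$\sum_{j=0}^{r-1}R(-j)AR(j)=\frac r2\sum_\pm R(-u_\pm)AR(u_\pm).\tag{4}$$

Form a word $\mathsf V(z)$ as follows. Take $r$ blocks $R(1)\mathsf E(z)$. After the first $\lfloor u_\pm\rfloor$ blocks, insert
$$\mathsf C_\pm(z)=R(-\{u_\pm\})\,\mathsf A(z)\,R(\{u_\pm\}),$$
where braces denote the fractional part. End with $R(-1)^r$.

Moving the rotations to the left shows that $\mathsf V$ is a product of the $r$ factors $R(-j)\mathsf E(z)R(j)$ and the two factors $R(-u_\pm)\mathsf A(z)R(u_\pm)$. By (3) and (4),
$$\mathsf V(z)=I+O(z^{2q}).$$

**Step 2: norms.** Let $|z|\le M_{k+1}$. Then $r\|D(z)\|_*\le3200^{-q}$, and all $|\lambda_iz|$ and $|\mu_iz|$ are at most $M_k/200$. Each of the $8q$ rescaled factors in $\mathsf C_+$ and $\mathsf C_-$ is therefore within $2\cdot200^{-q}$ of $I$. Since $q\ge3$, the distances from $I$ of all $r+8q$ factors sum to at most $1/20$. Thus $\|\mathsf V-I\|_*\le e^{1/20}-1$.

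A prefix of $\mathsf V$ is a product of three things: a prefix of one factor, a rotation, and rotated complete factors. A prefix of $\mathsf E^{-1}$ is a prefix of $\mathsf E$ times $\mathsf E^{-1}$. Cutting in the middle of a letter costs at most another factor $e$. Hence all prefixes of $\mathsf V$, including those cut inside a letter, have norm at most $4B_k$, and so do their inverses. The same bounds hold for $\mathsf C_\pm$ alone.

**Step 3: making the corrections physical.** The words $\mathsf C_\pm$ together have at most $\ell'=12q\ell_k$ letters. Take $\Gamma=s^{c_0p}$ from Lemma 2, and put
$$h=\big\lceil(2\Gamma M^{2p})^2\,(320\,\ell'B_k^2)^{1/p}\big\rceil .$$
Consider a letter $e^{-it(z)X}$ of $\mathsf C_\pm$. Changing the signs of both $t$ and $X$ if necessary, assume that $t(1)\in[0,1]$. Replace the letter by
$$\Big[e^{-it(z)X/h}\;\mathsf d_X\big(t(1)z^{2p}/h\big)\Big]^h.\tag{5}$$
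Let $\mathsf E_{k+1}$ be the word obtained from $\mathsf V$ by all these replacements.

At $z=1$, expression (5) equals $g_X(t(1)/h)^h$, which is the value of a physical sequence. Concatenating these sequences over the letters of $\mathsf C_\pm$ defines the two corrections. Inserting them among $r$ copies of $W_k$, at the positions of Step 1, defines $W_{k+1}$. Property (i) follows from this construction and the induction hypothesis.

Every inserted factor $\mathsf d$ is $I+O(z^{2p(p+1)})$, and $2p(p+1)\ge2q$. Hence $\mathsf E_{k+1}=I+O(z^{2q})$. On the disc $|z|\le M_{k+1}$, the argument of $\mathsf d$ has modulus at most $M^{2p}/h\le1/(2\Gamma)$. By (1), the inserted factors $\mathsf d_i$ satisfy
$$\sum_i\|\mathsf d_i-I\|_*\le\ell'h\Big(\frac{2\Gamma M^{2p}}h\Big)^{p+1}\le\frac1{320B_k^2}.$$

Let $S_i$ be the prefix of $\mathsf V$ at the position where $\mathsf d_i$ is inserted. Then
$$\mathsf E_{k+1}=\mathsf V\prod_iS_i^{-1}\mathsf d_iS_i,\qquad\sum_i\|S_i^{-1}\mathsf d_iS_i-I\|_*\le\frac1{20}.$$
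Thus $\|\mathsf E_{k+1}-I\|_*\le e^{1/10}-1<1$ on the disc, and Schwarz's lemma gives the first claim of (ii).

The same factorization applies to prefixes. An unfinished factor $\mathsf d_i$ contributes at most $e^{1/2}$, so prefixes and their inverses have norm at most $20B_k$. All new letters have $|t(z)|\le1$. This proves (ii).

Applied to $\mathsf C_\pm$ alone, the argument shows that its modified version is $I+O(z^q)$ and is within 1 of $I$ on the disc. At $z=1$ it is therefore within $M_{k+1}^{-q}$ of $I$, as (iv) requires.

**Step 4: counting.** The two modified words have at most $\ell'h(\Gamma+1)$ letters in total. This number also bounds the pairs in the two corrections. We have $s\le M$ and $2^k\le q\le p^2$, and (2) gives $J_k\le M^{p^2}$. Therefore each of $\Gamma$, $B_k$, $\ell'/J_k$ and $h$ is at most $M^{O(p)}$, and
$$\ell'h(\Gamma+1)\le M^{c'p}J_k$$
for an absolute integer $c'$ that does not depend on $c$ or $a$. On the other hand,
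$$2^{-k-1}\eta T_{k+1}=2^{-k-1}\eta\,\tau rJ_k\ge2^{-k-4}M^{cp-1}J_k\ge M^{(c-2)p}J_k .$$
Choosing $c=c'+2$ proves (iv). Finally, $\mathsf E_{k+1}$ has at most $3r\ell_k+T_{k+1}\le4r\ell_k=\ell_{k+1}$ letters, which proves (iii). ∎

### B.3 Proof of Proposition 1

**Part 1.** We have $r_{\bar k}\ge M^a2^{p_{\bar k}}\ge16TM^a>J$. So we can write $J=\sum_{k\le\bar k}d_kJ_k$ with $0\le d_k<r_k$. Let $W$ be the concatenation of $d_k$ copies of $W_k$ for each $k$. Only levels with $J_k\le J$ need to be built, so the construction takes polynomial time.

The sequence contains $J$ base cycles, of total duration $T$. By (iv), the corrections of all levels contribute at most $\eta T$ pairs and duration at most $\eta T$. Hence the duration is at most $2T$, and
$$|W|\le8sJ+T\le(64sM^a+1)T\le\Phi T.$$

For $j<J$, let $U_j$ be the value at $F$ of the part of $W$ that precedes the $(j+1)$-st base cycle. Let $U_J=W[F]$. For each $k$, such a part is made of at most $2r_k$ complete copies of $W_k$ and at most two level-$k$ corrections. Thus $e^{ij\tau F_G}U_j$ is a product of rotated factors whose $*$-distances from $I$ sum to at most
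$$\sum_k\big(2r_kM_k^{-q_k}+2M_{k+1}^{-q_k}\big)\le4\sum_kM^{-q_k/8}\le\eta/2 .$$
It follows that
$$\|U_j-e^{-ij\tau F_G}\|_*\le\eta\qquad(0\le j\le J).\tag{6}$$
The case $j=J$ completes part 1.

**Part 2.** Let $U(t)$ be the evolution under $W$ at $F$ up to time $t$, and let $Q(t)$ be the Pauli in use at that time. Applying Duhamel's formula twice gives
$$W[F+\Delta]=W[F](I-iY+Z),\qquad Y=\int U(t)^\dagger Q(t)\Delta Q(t)U(t)\,dt,$$
with $\|Y\|\le2T\|\Delta\|$ and $\|Z\|\le2T^2\|\Delta\|^2\le2\eta T\|\Delta\|$.

During the $(j+1)$-st base cycle, (6) shows that $U(t)$ is within $\eta+\tau\le2\eta$ of $e^{-ij\tau F_G}$. The corrections last at most $\eta T$ in total. Therefore
$$\|Y-\bar Y\|\le5\eta T\|\Delta\|,\qquad\bar Y=\tau\sum_{j<J}e^{ij\tau F_G}\Delta_Ge^{-ij\tau F_G}.$$
If $P$ commutes with $G$ and $F_G$, then $\bar Y_P=T\Delta_P$.

Put $V=\sigma W[F]$ and $V'=\sigma W[F+\Delta]$. Then $\|V-I\|\le2\eta$ and $\|V'-V\|\le2T\|\Delta\|\le2\eta$. Both unitaries are within $4\eta$ of $I$, so $\|K[F+\Delta]\|\le8\eta$. Also,
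$$\|V'-V+iY\|\le6\eta T\|\Delta\|.$$
The power series of the logarithm gives
$$\|\log V'-\log V-(V'-V)\|\le\frac{4\eta}{1-4\eta}\|V'-V\|\le16\eta T\|\Delta\|.$$
Adding the three errors proves part 2.

**Part 3.** Truncate the series for $\log(\sigma W[F])$ at degree $d=O(\log(2/\xi))$. The result is a combination of the powers $W[F]^j$, $j\le d$, with coefficients of absolute sum at most $2^{d+1}$. It suffices to compute each power to inverse-polynomial $\ell_2$ error.

By (i), (ii) and (6), the evolution at every intermediate time of $j\le d$ copies of $W$ has $\ell_1$ norm at most $B=O(2^dB_{\bar k})$, which is polynomial. Cut this evolution into $O(d|W|/\theta)$ steps of duration at most $\theta$. Keep an approximation $A$, initially $I$. For a step $(Q,t)$, perform three operations.

1. Replace $A$ by $(I-itQFQ)A$.
2. Project its coefficient vector, in the Euclidean metric, onto the $\ell_1$ ball of radius $B$.
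3. Delete the coefficients of modulus below $\theta^4$.

Multiplication by a unitary preserves $\ell_2$ distances, so the first operation adds error at most $B\theta^2$. The second adds none, since the true operator lies in the convex set. It is a soft thresholding and does not enlarge the support. The third adds at most $\sqrt B\,\theta^2$ and leaves at most $B\theta^{-4}$ terms.

The total error is $O(d|W|B\theta)$, so an inverse-polynomial $\theta$ suffices. ∎

## Appendix C. Generator Estimation

We prove Proposition 2.

### C.1 Randomizing the SPAM errors

We use the standard Pauli randomization of preparation and readout (see [17]). The *flip pattern* of a Pauli in basis $b$ marks the qubits $j$ on which it anticommutes with $b_j$.

To probe a channel $\mathcal C$ from basis $b$ to basis $b'$, prepare $\rho_b$ and apply a uniformly random layer, whose flip pattern we call $x$. Apply $\mathcal C$ and an independent uniformly random layer, and measure in basis $b'$. Let $y$ be the outcome plus the flip pattern of the last layer.

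Conditioned on $x$, averaging over the first layer removes all off-diagonal entries in basis $b$. The input to $\mathcal C$ is therefore the basis state $|x+e\rangle_b$, where $e$ has a fixed distribution. Likewise, the effective POVM for $y$ is diagonal in basis $b'$ and covariant under bit flips. It is thus an ideal measurement followed by an independent random flip $e'$.

Write $\alpha_b(u)=\mathbb E(-1)^{u\cdot e}$ and $\beta_{b'}(v)=\mathbb E(-1)^{v\cdot e'}$. Each is one of the quantities in Assumption 1 times a fidelity of $\Lambda$, so each lies in $[1/3,1]$. Averaging over $u$ and $v$ shows that $\Pr[e=0]\ge1/3$ and $\Pr[e'=0]\ge1/3$. Moreover,
$$\mathbb E(-1)^{u\cdot x+v\cdot y}=\alpha_b(u)\,\beta_{b'}(v)\;2^{-n}\mathrm{Tr}\big(b'^v\,\mathcal C(b^u)\big).\tag{7}$$

### C.2 Finding candidates

Suppose that $P\ne I$ and $|K_P|>\xi$. There are at most $\xi^{-2}$ such $P$. Apply Lemma 1 to $f(z)=(e^{-izK})_P$, which is bounded by $e^3$ on the disc. Since $f'(0)=-iK_P$, some $j\le m$ satisfies
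$$|(W[H]^{j^2})_P|\ge\xi/8.$$

Probe $j^2$ copies of $W$ from $b$ to $b$. With probability at least $1/18$, we have $e=e'=0$ and no layer of these copies suffers an error. For a noiseless unitary $U$ and uniform $x$, the probability that $x+y$ equals a given pattern is the sum of $|U_{P'}|^2$ over all $P'$ with that pattern. The flip pattern of $P$ therefore appears with probability $\Omega(\xi^2)$.

Run $O(\xi^{-2}\log(2/(\xi\delta)))$ such experiments for each $j\le m$, both in the all-$Z$ basis and in the all-$X$ basis. A Pauli is determined by its flip patterns in these two bases. Let the candidates be the nonidentity Paulis for which both patterns were observed.

With probability at least $1-\delta/3$, every $P$ with $|K_P|>\xi$ is a candidate. There are at most $\xi^{-4}\mathrm{poly}(m,\log\frac1\delta)$ candidates. All other coefficients are estimated as zero.

### C.3 Estimating the coefficients

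Draw bases $b,b'$ by choosing, independently on each qubit, a uniformly random ordered pair of distinct letters from $\{X,Y,Z\}$. Every $P\ne I$ is uniquely proportional to $BA$ with $B=b^u$ and $A=b'^v$.

On each qubit in the support of $P$, we have $u_jv_j=1$ with probability $1/3$. So $A$ and $B$ anticommute with probability $(1-3^{-\mathrm{wt}(P)})/2\ge1/3$. With probability at least $1-\delta/3$, a collection of $O(m+\log\frac1\delta)$ draws contains such a pair of bases for every candidate. Fix one for $P$, and write $-iBA=\chi P$ with $\chi=\pm1$.

Since $\|\Lambda-\mathcal I\|_\diamond\le2\gamma\le2/3$, we have $\|\log\Lambda\|_\diamond\le4\gamma$. Let $\mathcal C_{j,z}$ be the map of $j^2$ copies of $W$ with every $\Lambda$ replaced by $e^{z\log\Lambda}$. For $z=k^2$, this map is realized by following each layer with $k^2-1$ identity layers. Put $g_j(z)=\mathcal C_{j,z}(B)_A$. On $|z|\le3m^2$,
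$$|g_j(z)|\le e^{4\gamma\ell m^2|z|}\le e^{12}.$$

Also $g_j(0)=\varphi(j^2)$, where $\varphi(z)=(e^{-izK}Be^{izK})_A$. This function is bounded by $e^6$ on the same disc, and it satisfies $\varphi(0)=0$ and $\varphi'(0)=2\chi K_P$. Applying both parts of Lemma 1 gives
$$\frac\chi2\sum_{j,k=1}^m\frac{w_jw_k}{j^2}\,g_j(k^2)=K_P+O(2^{-m}).$$
The weights have absolute sum at most $4m$.

By (7), probing from $b$ to $b'$ therefore estimates $D_1$ below, with bias $O(2^{-m})$. Exchanging the bases, which reverses $\chi$, estimates $D_2$. Probing the identity channel within each basis estimates $c_1$ and $c_2$:
$$D_1=\alpha_b(u)\beta_{b'}(v)K_P,\qquad D_2=\alpha_{b'}(v)\beta_b(u)K_P,$$
$$c_1=\alpha_b(u)\beta_b(u),\qquad c_2=\alpha_{b'}(v)\beta_{b'}(v).$$

Let $\zeta$ be a small constant multiple of $\xi$, and take $C_0$ large enough that the bias is at most $\zeta/2$. The same data serve all $u$ and $v$. By Hoeffding's inequality and a union bound, $\xi^{-2}\mathrm{poly}(m,\log\frac1\delta)$ fresh experiments estimate these four numbers to within $\zeta$ for every candidate, with probability at least $1-\delta/3$. Output
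$$\hat K_P=\mathrm{sign}(\hat D_1)\sqrt{\frac{|\hat D_1\hat D_2|}{\hat c_1\hat c_2}} .$$

To bound the error, let $x_i$ be $\hat D_i$ divided by the true prefactor of $K_P$ in $D_i$. Then $|x_i-K_P|\le9\zeta$. The two prefactors multiply to $c_1c_2$, and $c_1,c_2\ge1/9$. Hence
$$\hat K_P=(1+O(\zeta))\,\mathrm{sign}(x_1)\sqrt{|x_1x_2|}.$$

If $|K_P|>9\zeta$, both $x_i$ have the sign of $K_P$, and their signed geometric mean lies between them. Otherwise, both have modulus at most $18\zeta$. In either case $|\hat K_P-K_P|=O(\zeta)$, which is at most $\xi$ by the choice of $\zeta$. No choice of experiment depended on earlier outcomes. ∎

## Appendix D. Main Theorem

**Proof of Theorem 1(a).** Choose $m=O(\log(1/\epsilon))$ with $m\ge\log_2(m^2/\epsilon)+C_0$. Apply Proposition 2 to the one-pair sequence $(I,m^{-2})$. Here $\ell=0$, $K=H/m^2$ and $\xi=\epsilon/m^2$. There are $\tilde O(\epsilon^{-2})$ experiments, each with two layers and evolution time at most 1. ∎

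**Proof of Theorem 1(b).** Work in the rescaled units, in which $|H_P|\le1/s$. We show that a round preserves the invariant
$$\mathrm{supp}\,F\subseteq\mathrm{supp}\,H,\qquad\|F\|_{\ell_\infty}\le1/s,\qquad\|H-F\|_{\ell_\infty}\le\kappa,$$
except with probability $\delta/m$. There are at most $m$ rounds, and the invariant holds initially. It implies that $\|F\|_{\ell_1}\le1$ and that $\Delta=H-F$ has $\|\Delta\|\le s\kappa$.

*Exposure.* This is the isolation argument of [5]. Let $g=\lceil\log_22s\rceil$, so that $|G|\le2^g\le4s$. A fixed $P\ne I$ commutes with $G$ with probability $2^{-g}$. Conditioned on this, each other nonidentity Pauli also commutes with $G$ with probability $2^{-g}$. Thus $G$ exposes $P$ with probability at least
$$2^{-g}(1-s2^{-g})\ge1/(8s).$$
Step 2 therefore exposes every term of $H$, except with probability $\delta/(2m)$.

*Choice of $T$.* Write $F_G=f_0P_0$. If $|f_0|T_*\ge\pi$, let $T$ be the largest multiple of $\pi/|f_0|$ not exceeding $T_*$. Then $T\ge T_*/2$ and $e^{-iTF_G}=\pm I$. Otherwise take $T=\eta T_*/4$, which gives $|f_0|T\le\eta$. In both cases $T\le1/\epsilon$, and $T\ge1$ because step 3 is reached only if $\eta T_*\ge4$.

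*Accuracy.* We have $T\|\Delta\|\le T_*s\kappa\le\eta$, so Proposition 1 applies and gives $\|K[H]\|\le8\eta\le m^{-2}$. The sequence takes $\ell\le2\Phi T_*$ layers, so $\gamma\ell m^4\le1$. Also, $\xi=T\kappa/16$ lies in $[\epsilon/(16s),1]$. Hence Proposition 2 applies, and we divide a failure probability of $\delta/(2m)$ among the groups. For every exposed $P$,
$$|\tilde H_P-H_P|\le\frac{2\xi}T+27\eta s\kappa\le\frac\kappa4 .$$
An unexposed $P$ is not a term of $H$, so its estimate of zero is exact. The alternative in step 1 gives the same accuracy. Step 5 removes every Pauli outside $\mathrm{supp}\,H$ and leaves error at most $\kappa/2$. This restores the invariant.

*Cost.* Put $T_-=\eta T_*/4$. Both $1/\eta$ and $\Phi$ are $s^{O(1)}\tilde O(1)$, so
$$\frac1{T_-\kappa}=s^{O(1)}\,\tilde O\Big(1+\frac\gamma\kappa\Big).$$
A round uses $\tilde O(s)$ groups. Each needs $\tilde O((T\kappa)^{-2})$ experiments, of duration $\tilde O(T)$ and with $\tilde O(\Phi T)$ layers. Since $T\ge T_-$, the round costs
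$$N=\tilde O\Big(\frac s{(T_-\kappa)^2}\Big),\qquad T_{\rm tot},\,L=\tilde O\Big(\frac{s\Phi}{T_-\kappa^2}\Big).$$
The alternative in step 1 costs $\tilde O(\kappa^{-2})$. It is used only when $T_-<1$, so it obeys the same bounds.

Summing over the rounds with $\kappa\ge\epsilon/s$ gives the stated costs. Undoing the rescaling only shortens the evolution time. All operators are stored as lists of their nonzero coefficients, so the classical cost is polynomial by Propositions 1 and 2. ∎

## Appendix E. Lower Bound

**Proof of Theorem 2.** We use two Hamiltonians with equal spectra, as in the control-free bound of [18]:
$$H_\pm=\sqrt{1-4\epsilon^2}\,Z_1\pm2\epsilon X_1 .$$
A successful learner distinguishes them. Since $H_\pm^2=I$,
$$\|e^{-iH_+t}-e^{-iH_-t}\|=4\epsilon|\sin t|.$$
Take perfect SPAM and $\Lambda(\rho)=(1-\gamma)\rho+\gamma\,\mathrm{Tr}(\rho)I/2^n$.

Consider an experiment with $\ell$ layers and free evolution times $t_0,\dots,t_\ell$. Put $S=\sum_i|\sin t_i|$, so that $S\le\min\{\ell+1,\sum_it_i\}$. The noiseless final vectors satisfy $\|\psi_+-\psi_-\|\le4\epsilon S$. The actual final state is $|\psi_\pm\rangle\langle\psi_\pm|$ with weight $(1-\gamma)^\ell$, and it is maximally mixed otherwise.

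Root fidelity is jointly concave and does not decrease under measurement. The two outcome distributions therefore have Bhattacharyya coefficient at least $1-d$, where
$$d=8\epsilon^2(1-\gamma)^\ell S^2 .$$
The inequality of arithmetic and geometric means gives
$$(\ell+1)(1-\gamma)^{\ell/2}\le\sum_{i=0}^\ell(1-\gamma)^i\le1/\gamma.$$
Hence
$$d\le8\epsilon^2\min\{\gamma^{-2},\ S/\gamma,\ S^2\}.\tag{8}$$

Fix the protocol's internal randomness so that its success probability, averaged over the two signs, is at least $2/3$. The two transcript distributions then have total variation distance at least $1/3$. Their Bhattacharyya coefficient is consequently at most $1-1/18$.

By induction on the decision tree, this coefficient is also at least $1-\max\sum d$. Here the sum runs over the experiments on a branch, and the maximum is over branches. So some branch has $\sum d\ge1/18$. Along that branch, $\sum S\le\min\{T_{\rm tot},N+L\}$. Summing each of the three bounds in (8) over the branch, and using $\sum S^2\le(\sum S)^2$, gives the three inequalities of the theorem. ∎
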